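\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode,enumerate}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\cen}{cen}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}
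\begin{frontmatter}
\title{Opial's Condition and the Attainable Accuracy of Quasiconvex Minimization over Fixed Point Sets in Uniformly Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fixed point sets of nonexpansive mappings describe constraints whose metric projections are unavailable.
In Hilbert spaces, subgradient methods minimize quasiconvex functionals over such sets to any accuracy.
This paper determines what finitely many evaluations can achieve in an arbitrary uniformly convex Banach space, for H\"older continuous objectives and mappings with values in a given closed bounded convex set.
The best accuracy that a method with a stopping rule can guarantee is determined exactly by how far apart the weak limit and the $\Delta$-limit of a sequence can lie within that set.
Consequently, every accuracy is attainable on the unit ball if and only if the space satisfies Opial's condition.
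For deterministic methods, the number of evaluations can also be bounded independently of the instance if and only if the ultrapower of the space satisfies this condition.
For $p\in(1,\infty)\setminus\{2\}$, the problem is therefore solvable in $\ell^p$ but has no such bound there, while in $L^p[0,1]$ a positive error is unavoidable, even for linear objectives and randomized methods.
For the set of $[0,1]$-valued functions in $L^p$, we compute this error and give a subgradient method that approaches it at a polynomial, dimension-free rate.
Any smaller error in dimension $n$ costs deterministic methods $\Omega(n)$ exact evaluations, and it costs randomized methods exponentially many evaluations if these carry adversarial errors of a fixed size.
\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the minimization of a quasiconvex functional over the fixed point set of a nonexpansive mapping in a Banach space.
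Quasiconvex objectives include the ratios that arise in fractional programming.
A fixed point set is a convenient description of a constraint when some nonexpansive mapping is easy to evaluate and the metric projection is not.
The norm then comes with the mapping, since a mapping that is nonexpansive in one norm need not be so in another.
Hence, it matters in which spaces a nonexpansive mapping can take the place of the projection.

In Hilbert spaces it can.
Yamada's hybrid steepest descent method \cite{yamada2001} treats smooth strongly convex objectives, and Iiduka \cite{iiduka2016} treats nonsmooth convex ones.
Hishinuma and Iiduka \cite{hishinuma2020} reached quasiconvex objectives by joining the Krasnosel'ski\u\i--Mann iteration to the normalized subgradient method of Kiwiel \cite{kiwiel2001} and Konnov \cite{konnov2003}.
Under a H\"older condition and a boundedness assumption, they obtained error bounds that vanish with the constant step-size.
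For diminishing step-sizes, they obtained a subsequence converging weakly to a solution, by an argument that rests on Opial's lemma \cite{opial1967}.
Dimension-free rates are also known for convex objectives over solution sets of monotone variational inequalities in Euclidean spaces \cite{samadi2023}.

Each half of the problem remains tractable outside Hilbert spaces.
The Krasnosel'ski\u\i--Mann iteration reduces the fixed point residual at the rate $O(1/\sqrt{k})$ in every normed space \cite{cominetti2014}.
Mirror descent minimizes Lipschitz convex functionals over explicit bounded convex subsets of $L^p$, $1<p<\infty$, at a dimension-free rate \cite{nemirovsky1983}.
Moreover, Opial's condition is often dispensable: it fails in $L^p[0,1]$ for $p\neq2$ \cite{opial1967}, and yet the Krasnosel'ski\u\i--Mann iteration converges weakly there \cite{reich1979}.

Nevertheless, the Banach space methods that select a particular fixed point change the problem.
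Browder's approximants \cite{browder1967} converge to the value of a sunny nonexpansive retraction \cite{reich1980}, which need not be the nearest fixed point.
Extensions of hybrid steepest descent solve variational inequalities for accretive operators \cite{ceng2008}, and these are not the optimality conditions of a general convex objective.
The method in \cite{matsushita2005} replaces nonexpansivity with a Bregman-type condition.
The method in \cite{matsushita2008} does converge to the nearest fixed point, but each step uses the convex hull of all approximate fixed points, and thus infinitely many values of the mapping.

This paper shows that there is a real obstruction and measures it exactly.
We work in a uniformly convex space, with H\"older continuous objectives and mappings whose values lie in a closed bounded convex set $D$.
We count evaluations only, and we ask for a point with a small residual whose objective value is not much above the minimum.
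There are three main results.

The first identifies the best accuracy that a method with a stopping rule can guarantee (Theorem~\ref{thm:stop}).
It is governed by one number $\theta(D)$, which we call the Opial defect of $D$.
A cutting method attains every accuracy above this threshold.
Below it, no method succeeds for small residual tolerances, even if it is randomized, the objective is known, and the mapping is a retraction onto a segment.
It follows that Opial's condition is necessary and sufficient for attaining every accuracy on the unit ball.

The second identifies the threshold for deterministic methods whose number of evaluations is bounded in advance (Theorem~\ref{thm:uniform}).
It is the Opial defect of the ultrapower of $D$.
In particular, an infinite-dimensional space admits a worst-case convergence rate on its unit ball only if it has every type below $2$ and every cotype above $2$.

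The third makes the theory explicit for the set of $[0,1]$-valued functions in $L^p[0,1]$ (Theorems~\ref{thm:lp} and \ref{thm:lplower}).
There both thresholds equal
\begin{align}\label{eq:thetap}
\theta_p:=\max_{c\in[0,1]}\left\lvert c-\frac{c^{p-1}}{c^{p-1}+(1-c)^{p-1}}\right\rvert,
\end{align}
which vanishes only for $p=2$; for example, $\theta_3\approx0.150$.
A subgradient method approaches this threshold at a polynomial, dimension-free rate.
Below the threshold, the cost in dimension $n$ is at least linear for deterministic methods with exact evaluations, and it is exponential for all methods with inexact ones.
We also show that Browder's approximants have the best possible approximation ratio for the minimum-norm fixed point in $L^p[0,1]$ (Theorem~\ref{thm:norm}).

The geometric tools are classical.
Asymptotic centers and their fixed point property are due to Edelstein \cite{edelstein1972}, and $\Delta$-convergence is due to Lim \cite{lim1976}.
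Its relation to Opial's condition and to the weak topology is discussed by Solimini and Tintarev \cite{solimini2016}.
Our sequences in $L^p$ are essentially Opial's counterexample, and our lower bounds follow the resisting oracle approach of \cite{nemirovsky1983}.
The closest computational result that we know is Neumann's description of fixed point sets of computable nonexpansive mappings in Hilbert spaces \cite{neumann2015}.
To our knowledge, Opial's condition has not previously been shown to be necessary for solving this optimization problem.

Section~\ref{sec:prelim} states the problem and defines the Opial defect.
Section~\ref{sec:general} establishes the two thresholds.
Section~\ref{sec:lp} treats $L^p$ spaces, and Section~\ref{sec:conclusion} summarizes the results and their limits.
The appendices contain the deferred proofs.

\section{Mathematical Preliminaries}\label{sec:prelim}
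Our subject is the following problem.
\begin{problem}\label{prob:main}
Let $E\neq\{0\}$ be a real uniformly convex Banach space, and let $D\subset E$ be nonempty, closed, bounded, and convex.
Given $f:E\to\real$ and $T:E\to D$,
\begin{align*}
\text{minimize }f(x)\text{ subject to }x\in\Fix(T):=\{x\in E:T(x)=x\}.
\end{align*}
\end{problem}
We write $E^*$ for the dual space, $\ip{\cdot,\cdot}$ for the duality pairing, $\Ball$ for the closed unit ball of $E$, and $t_+:=\max\{t,0\}$.
Constants $L>0$ and $\beta\in(0,1]$ are fixed throughout.
An \emph{instance} is a pair $(f,T)$ with the following properties.
\begin{assum}\label{assum:basic}
\leavevmode
\begin{enumerate}[({A}1)]
\item The functional $f$ is quasiconvex, i.e., its sublevel sets are convex.
\item $\abs{f(x)-f(y)}\le L\norm{x-y}^\beta$ for all $x,y\in E$.
\item $\norm{T(x)-T(y)}\le\norm{x-y}$ for all $x,y\in E$.
\end{enumerate}
\end{assum}
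The set $\Fix(T)\subset D$ is nonempty, closed, and convex \cite{browder1965}, and hence weakly compact.
Since $f$ is weakly lower semicontinuous, it has a minimizer $x^\star$ on this set.
We put $f_\star:=f(x^\star)$.

As in \cite{hishinuma2020,kiwiel2001,konnov2003}, a \emph{subgradient} of $f$ at $x$ is an element of the cone
\begin{align*}
\partial^\star f(x):=\{g\in E^*:\ip{g,y-x}\le0\text{ whenever }f(y)<f(x)\}.
\end{align*}
The set $\{y:f(y)<f(x)\}$ is open and convex and does not contain $x$, so a subgradient of norm one always exists.
The next statement is a Banach space form of Konnov's inequality \cite[Proposition~2.1]{konnov2003}.
\begin{prop}\label{prop:konnov}
Let $g\in\partial^\star f(x)$, $\norm{g}=1$, and $v>0$.
If $\ip{g,x-x^\star}<v$, then $f(x)\le f_\star+Lv^\beta$.
\end{prop}
\begin{proof}
By reflexivity, there is a unit vector $u$ with $\ip{g,u}=1$.
Then $\ip{g,x^\star+vu-x}>0$, so $f(x)\le f(x^\star+vu)\le f_\star+Lv^\beta$.
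\end{proof}

This inequality suggests measuring the objective error on the scale $Lv^\beta$.
\begin{dfn}\label{dfn:solution}
Let $v,\delta>0$.
A point $x\in E$ is a \emph{$(v,\delta)$-solution} if
\begin{align*}
f(x)\le f_\star+Lv^\beta\quad\text{and}\quad\norm{x-T(x)}\le\delta.
\end{align*}
\end{dfn}
These are the two quantities estimated in \cite{hishinuma2020}.
We do not ask that $\abs{f(x)-f_\star}$ be small.
That stronger goal is already out of reach of standard first-order methods for bilevel problems in Euclidean spaces \cite{zhang2024}.

\begin{dfn}
An \emph{evaluation} at $x\in E$ returns $T(x)$, $f(x)$, and a subgradient of norm one.
A \emph{method} knows $E,D,L,\beta,v,\delta$.
From the answers received so far, it either chooses a new point of evaluation or stops and outputs a point.
It \emph{attains} $(v,\delta)$ if it stops with a $(v,\delta)$-solution on every instance.
It does so \emph{uniformly} if, in addition, its number of evaluations has a bound that is independent of the instance.
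\end{dfn}
Methods are deterministic unless we say otherwise.
A \emph{randomized method} is a method drawn at random, and we assume that its stopping and its success on each instance are measurable events.
Computation between evaluations is unrestricted.
Our lower bounds remain valid when $f$ is given in full in advance.
Any convergent iteration with a known rate, or with a stopping test that is eventually passed and certifies the accuracy, gives a method in this sense.

We now turn to the geometry of $E$.
\begin{dfn}[\cite{opial1967,lim1976}]
The space $E$ satisfies \emph{Opial's condition} if
\begin{align*}
\liminf_{k\to\infty}\norm{z_k-w}<\liminf_{k\to\infty}\norm{z_k-y}
\end{align*}
whenever $\{z_k\}$ converges weakly to $w$ and $y\neq w$.
A bounded sequence $\{z_k\}$ \emph{$\Delta$-converges} to $a\in E$ if
\begin{align*}
\liminf_{k\to\infty}\left(\norm{z_k-x}-\norm{z_k-a}\right)\ge0\quad(x\in E).
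\end{align*}
\end{dfn}

\begin{prop}[\cite{lim1976}; see also \cite{solimini2016}]\label{prop:lim}
Every bounded sequence in a uniformly convex Banach space has a $\Delta$-convergent subsequence.
\end{prop}

Thus, every sequence in $D$ has a subsequence with both a weak limit and a $\Delta$-limit.
The former is determined by linear functionals, such as subgradients.
The latter is determined by distances, which are what a nonexpansive mapping controls.
\begin{dfn}
The \emph{Opial defect} $\theta(D)$ is the supremum of $\norm{a-w}$ over all $a,w\in D$ such that some sequence in $D$ $\Delta$-converges to $a$ and converges weakly to $w$.
\end{dfn}

Uniform convexity provides a function $\omega:(0,\infty)\to(0,1]$ such that
\begin{align}\label{eq:uc}
\left\lVert z-\frac{x+y}{2}\right\rVert\le r-\omega(\rho)
\end{align}
whenever $\max\{\norm{z-x},\norm{z-y}\}\le r\le\diam(D)+1$ and $\norm{x-y}\ge\rho$.
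For a nonempty finite set $Z\subset E$, let $\cen(Z)$ be its Chebyshev center, the unique minimizer of $\max_{z\in Z}\norm{x-z}$ over $x\in E$.
We need the following standard consequences of these definitions, which are proved in \ref{app:geometry}.

\begin{prop}\label{prop:delta}
Let $\{z_k\}\subset D$ $\Delta$-converge to $a\in E$, and let $\rho>0$.
\begin{enumerate}[\rm(i)]
\item If $\norm{x-a}\ge\rho$, then $\liminf_{k\to\infty}(\norm{z_k-x}-\norm{z_k-a})\ge\omega(\rho)$.
\item There is a nonempty finite set $S\subset\nat$ with $\norm{\cen\{z_k:k\in S\}-a}<\rho$.
\end{enumerate}
\end{prop}

\begin{prop}\label{prop:opial}
If $E$ satisfies Opial's condition, then the weak limit and the $\Delta$-limit of a sequence coincide whenever both exist, so $\theta(D)=0$ for every $D$.
Otherwise, $\theta(\Ball)>0$.
\end{prop}

\section{Attainable Accuracy over a Fixed Point Set}\label{sec:general}
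The upper bounds of this section come from Algorithm~\ref{alg:cut}.
\begin{algorithm}
\caption{Chebyshev Center Cutting Method for Problem~\ref{prob:main}}\label{alg:cut}
\begin{algorithmic}[1]
\Require $v>0$, $\delta>0$.
\State $V:=D$, $k:=0$.
\While{$V\neq\emptyset$}
  \State $k:=k+1$; choose any $z_k\in V$.
  \For{each $S\subset\{1,\ldots,k\}$ with $k\in S$}
    \State $x_S:=\cen\{z_l:l\in S\}$, $y_S:=T(x_S)$.
    \State $V:=\{z\in V:\norm{y_S-z}\le\norm{x_S-z}\}$.\label{step:metric}
    \If{$\norm{x_S-y_S}\le\delta$}
      \State Accept $x_S$, and take $g_S\in\partial^\star f(x_S)$ with $\norm{g_S}=1$.
      \State $V:=\{z\in V:\ip{g_S,x_S-z}\ge v\}$.\label{step:linear}
    \EndIf
  \EndFor
\EndWhile
\State \Return an accepted point with the least value of $f$.
\end{algorithmic}
\end{algorithm}
The set $V$ holds the points that might still be fixed points with a much better objective value than the accepted ones.
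It need not be convex, and $k$ rounds use $2^k-1$ evaluations.
The algorithm therefore serves to decide what is attainable and is not intended for computation.
Section~\ref{sec:lp} gives an explicit iteration for $L^p$.

The first two lemmas describe the finite and the infinite runs of the algorithm.
\begin{lem}\label{lem:correct}
If Algorithm~\ref{alg:cut} stops, then it returns a $(v,\delta)$-solution.
\end{lem}
\begin{proof}
Step~\ref{step:metric} never removes the fixed point $x^\star$, so step~\ref{step:linear} has removed it.
Hence, $\ip{g_S,x_S-x^\star}<v$ for some accepted $x_S$, and Proposition~\ref{prop:konnov} applies.
\end{proof}

We state the second lemma without reference to $f$ and $T$, because we will also apply it in an ultrapower.
\begin{lem}\label{lem:infinite}
Let $v,\delta>0$ and $\{z_k\}\subset D$.
For each nonempty finite $S\subset\nat$, put $x_S:=\cen\{z_k:k\in S\}$, and suppose that there is $y_S\in D$ such that
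\begin{enumerate}[\rm(a)]
\item $\norm{y_S-z_k}\le\norm{x_S-z_k}$ for all $k>\max S$;
\item if $\norm{x_S-y_S}<\delta$, then some $g_S\in E^*$ with $\norm{g_S}\le1$ satisfies $\ip{g_S,x_S-z_k}\ge v$ for all $k>\max S$.
\end{enumerate}
Then $v\le\theta(D)$.
\end{lem}
\begin{proof}
Take a subsequence $\{z_{k_l}\}$ with a $\Delta$-limit $a\in E$ and a weak limit $w\in D$.
Proposition~\ref{prop:delta}(ii) gives finite sets $S_j$ with $x_{S_j}\to a$.
By (a),
\begin{align*}
\limsup_{l\to\infty}\left(\norm{z_{k_l}-y_{S_j}}-\norm{z_{k_l}-a}\right)\le\norm{x_{S_j}-a}.
\end{align*}
The right-hand side tends to zero, so Proposition~\ref{prop:delta}(i) forces $y_{S_j}\to a$.
Hence, $a\in D$, and $\norm{x_{S_j}-y_{S_j}}<\delta$ for all large $j$.
For these $j$, condition (b) and weak convergence give
\begin{align*}
v\le\ip{g_{S_j},x_{S_j}-w}\le\norm{x_{S_j}-w}.
\end{align*}
Letting $j\to\infty$ yields $v\le\norm{a-w}\le\theta(D)$.
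\end{proof}

The lower bounds use one family of mappings.
For distinct $a,z\in D$, define
\begin{align}\label{eq:retraction}
R_{a,z}(x):=a+\left(\norm{z-a}-\norm{z-x}\right)_+\frac{z-a}{\norm{z-a}}\quad(x\in E).
\end{align}
The scalar factor is $1$-Lipschitz in $x$, so $R_{a,z}$ is nonexpansive.
It maps $E$ into the segment $[a,z]\subset D$ and fixes every point of this segment.
It takes the value $a$ whenever $\norm{z-x}\ge\norm{z-a}$.
The next lemma shows that it can be indistinguishable from a constant mapping.

\begin{lem}\label{lem:hide}
Let $\{z_k\}\subset D\setminus\{a\}$ $\Delta$-converge to $a\in D$.
Suppose that a method stops with output $\hat x$ on an instance with objective $f$ and $T\equiv a$.
Then, for all large $k$, it also outputs $\hat x$ on $(f,R_{a,z_k})$, and $R_{a,z_k}(\hat x)=a$.
\end{lem}
\begin{proof}
We have $R_{a,z_k}(a)=a$.
If $x\neq a$, Proposition~\ref{prop:delta}(i) gives $R_{a,z_k}(x)=a$ for all large $k$.
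Apply this to $\hat x$ and to the finitely many points evaluated in the run with $T\equiv a$.
With the same choice of subgradients, the two runs receive identical answers.
\end{proof}

\subsection{Methods with a stopping rule}
The following theorem shows that the threshold for $v$ is exactly $\theta(D)$.
\begin{thm}\label{thm:stop}
Consider Problem~\ref{prob:main} under Assumption~\ref{assum:basic}, and let $v,\delta>0$.
\begin{enumerate}[\rm(i)]
\item If $v>\theta(D)$, then Algorithm~\ref{alg:cut} attains $(v,\delta)$.
\item If $v+\delta<\theta(D)$, then no method attains $(v,\delta)$.
More strongly, there are an objective $f$ and retractions $T_k$ of the form \eqref{eq:retraction} with the following property.
For every randomized method that stops almost surely on each instance, the probability of returning a $(v,\delta)$-solution of $(f,T_k)$ tends to zero as $k\to\infty$.
When $\beta=1$, the objective can be taken to be linear.
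\end{enumerate}
\end{thm}
\begin{proof}
(i) An infinite run would produce data satisfying the hypotheses of Lemma~\ref{lem:infinite}, which is impossible for $v>\theta(D)$.
Hence, the algorithm stops, and Lemma~\ref{lem:correct} applies.

(ii) Choose $\{z_k\}\subset D$ with $\Delta$-limit $a\in D$ and weak limit $w$ such that $d:=\norm{a-w}>v+\delta$.
Since $w\neq a$, we may assume that $z_k\neq a$ for all $k$.
Take $c\in E^*$ with $\norm{c}=1$ and $\ip{c,a-w}=d$, and put
\begin{align*}
f(x):=L\ip{c,x-w}_+^\beta,\qquad T_k:=R_{a,z_k}.
\end{align*}
These pairs satisfy Assumption~\ref{assum:basic}.
The minimum value for $(f,T_k)$ is at most $f(z_k)$, which tends to zero.

Suppose that a deterministic method stops with output $\hat x$ when the objective is $f$ and $T\equiv a$.
By Lemma~\ref{lem:hide}, for all large $k$ it outputs $\hat x$ on $(f,T_k)$, and the residual of this output is $\norm{\hat x-a}$.
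If this residual is at most $\delta$, then
\begin{align*}
f(\hat x)\ge L(d-\delta)^\beta>f(z_k)+Lv^\beta
\end{align*}
for all large $k$.
Thus, the method fails on $(f,T_k)$ for all large $k$.
For a randomized method, this holds for almost every draw, and dominated convergence gives the assertion.
For $\beta=1$, the same estimates hold with $f(x):=L\ip{c,x-w}$, and the additive constant is irrelevant.
\end{proof}

Together with Proposition~\ref{prop:opial}, the theorem characterizes Opial's condition.
\begin{cor}\label{cor:opial}
For a uniformly convex Banach space $E$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $E$ satisfies Opial's condition.
\item For every $D$ and all $v,\delta>0$, some method attains $(v,\delta)$.
\item For $D=\Ball$ and all $v,\delta>0$, some method attains $(v,\delta)$.
\end{enumerate}
\end{cor}

The hard mappings are retractions, so they satisfy the error bound $\dist(x,\Fix(T))\le\norm{x-T(x)}$.
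Therefore, assuming such a bound does not remove the obstruction.

Under Opial's condition, the positive result also covers the formulation in \cite{hishinuma2020}, where $T:E\to E$ and the feasible set is $\Fix(T)\cap D\neq\emptyset$.
It suffices to replace each Chebyshev center in Algorithm~\ref{alg:cut} by its nearest point in $D$.
In the proof of Lemma~\ref{lem:infinite} we then have $a=w\in D$, so the new points $x_{S_j}$ still converge to $a$, and an infinite run would give $v\le0$.

\subsection{Methods with a bounded number of evaluations}
A convergence rate requires more than termination.
To describe when one exists, fix a free ultrafilter $\U$ on $\nat$.
The ultrapower $\tilde E$ consists of the bounded sequences $\tilde x=(x^i)_{i\in\nat}$ in $E$, with the norm $\lim_{i\to\U}\norm{x^i}$, modulo the sequences of norm zero.
It is a uniformly convex Banach space.
The classes of sequences in $D$ form a closed bounded convex set $\tilde D$, which is the unit ball of $\tilde E$ when $D=\Ball$.
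Every bounded sequence $(g^i)$ in $E^*$ defines a continuous linear functional $\tilde x\mapsto\lim_{i\to\U}\ip{g^i,x^i}$.
See \cite{heinrich1980} for background.

\begin{thm}\label{thm:uniform}
Consider Problem~\ref{prob:main} under Assumption~\ref{assum:basic}, and let $v,\delta>0$.
Let $\theta(\tilde D)$ be the Opial defect of $\tilde D$ in $\tilde E$.
\begin{enumerate}[\rm(i)]
\item If $v>\theta(\tilde D)$, then Algorithm~\ref{alg:cut} attains $(v,\delta)$ uniformly.
\item If $v+\delta<\theta(\tilde D)$, then no deterministic method attains $(v,\delta)$ uniformly.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Suppose that, for each $i\in\nat$, some run on some instance lasts at least $i$ rounds.
Denote its data by $z_k^i,x_S^i,y_S^i,g_S^i$.
For fixed $k$ and $S$, the points $z_k^i,x_S^i,y_S^i$ are defined for all large $i$ and are bounded.
They therefore define $\tilde z_k,\tilde y_S\in\tilde D$ and $\tilde x_S\in\tilde E$.

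For every bounded sequence $(x^i)$, we have $\max_{k\in S}\norm{x_S^i-z_k^i}\le\max_{k\in S}\norm{x^i-z_k^i}$.
Taking limits along $\U$ shows that $\tilde x_S=\cen\{\tilde z_k:k\in S\}$.
Condition (a) of Lemma~\ref{lem:infinite} passes to the limit in the same way.
If $\norm{\tilde x_S-\tilde y_S}<\delta$, then $x_S^i$ is accepted for all $i$ in a member of $\U$, and $(g_S^i)$ defines the functional required in (b).
Lemma~\ref{lem:infinite}, applied to $\tilde D$, gives $v\le\theta(\tilde D)$, a contradiction.
Hence, the number of rounds is bounded, and Lemma~\ref{lem:correct} applies.

(ii) This part is proved in \ref{app:uniform}.
\end{proof}

\begin{cor}\label{cor:uniform}
Let $E$ be uniformly convex and $D=\Ball$.
All pairs $(v,\delta)$ can be attained uniformly by deterministic methods if and only if $\tilde E$ satisfies Opial's condition.
If this holds and $E$ is infinite-dimensional, then $E$ has type $p$ for every $p<2$ and cotype $q$ for every $q>2$.
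\end{cor}
\begin{proof}
The equivalence follows from Theorem~\ref{thm:uniform} and Proposition~\ref{prop:opial}.
Let $r$ be either the supremum of the types of $E$ or the infimum of its cotypes.
By the Maurey--Pisier theorem \cite{maurey1976,krivine1976}, $\ell^r$ is finitely representable in $E$.
Uniform convexity excludes $r=1$ and $r=\infty$.
The space $L^r[0,1]$ is finitely representable in $\ell^r$, and hence in $E$.
Every separable space that is finitely representable in $E$ embeds isometrically in $\tilde E$ \cite{heinrich1980}.
Opial's condition passes to closed subspaces, and $L^r[0,1]$ satisfies it only for $r=2$ \cite{opial1967}.
\end{proof}

Type and cotype are isomorphic invariants.
Hence, for $p\neq2$, no equivalent uniformly convex norm on $\ell^p$ or $L^p[0,1]$ restores a worst-case rate.
Table~\ref{table:spaces} shows that all three possible behaviors occur.
Its last two rows use the facts that $\ell^p$ satisfies Opial's condition and $L^p[0,1]$ does not \cite{opial1967}.
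For the second row, the ultrapower is the $p$-sum of two Hilbert spaces.
It satisfies Opial's condition because $\norm{z_k-y}^2=\norm{z_k-w}^2+\norm{w-y}^2+o(1)$ in each summand when $\{z_k\}$ converges weakly to $w$.

\begin{table}[htbp]
\centering
\caption{Attainability of all accuracies on the unit ball, for $p\in(1,\infty)\setminus\{2\}$.}\label{table:spaces}
\begin{tabular}{lcc}
\toprule
Space & With a stopping rule & Uniformly\\
\midrule
Hilbert spaces & yes & yes\\
$\ell^2\oplus_p\ell^2$ & yes & yes\\
$\ell^p$ & yes & no\\
$L^p[0,1]$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

\section{Explicit Results in $L^p$ Spaces}\label{sec:lp}
We now compute the thresholds for a box and replace Algorithm~\ref{alg:cut} with an explicit iteration.
\begin{problem}\label{prob:box}
Let $(\Omega,\mu)$ be a probability space and $1<p<\infty$.
Solve Problem~\ref{prob:main}, under Assumption~\ref{assum:basic}, with
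\begin{align*}
E:=L^p(\mu),\qquad D:=\{x\in E:0\le x\le1\text{ almost everywhere}\}.
\end{align*}
\end{problem}
When $\mu$ is uniform on $n$ points, $D$ is the cube $[0,1]^n$ with the normalized $\ell^p$ norm.

Put $\psi(s):=\abs{s}^{p-1}\sgn s$.
For a probability measure $\nu$ on $\real$ with a finite $p$-th moment, let $m(\nu)$ be its mean.
Let $c_p(\nu)$ be its \emph{$p$-center}, the minimizer of $c\mapsto\int\abs{s-c}^p\,d\nu(s)$.
Equivalently, $c_p(\nu)$ is the zero of the strictly decreasing function $c\mapsto\int\psi(s-c)\,d\nu(s)$.
In particular, the measure on $\{0,1\}$ with $p$-center $c$ has mean
\begin{align}\label{eq:alpha}
\alpha(c):=\frac{c^{p-1}}{c^{p-1}+(1-c)^{p-1}}.
\end{align}
Thus, $\theta_p$ in \eqref{eq:thetap} is the largest gap between the two centers of such a measure.

\subsection{A subgradient method above the threshold}
A Krasnosel'ski\u\i--Mann step decreases the $L^p$ distance to $x^\star$, whereas a subgradient step is naturally analyzed with the $L^2$ distance.
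We therefore keep one iterate for each kind of step.
After each step, we bring the two iterates close together without increasing the sum of their potentials.

To do so, put $\varphi(x,u;s):=\abs{x-s}^p+(u-s)^2$ for $x,u,s\in[0,1]$, and define
\begin{align*}
\Pi(x,u):=\argmin_{(x',u')\in[0,1]^2}\ \max_{s\in[0,1]}\left(\varphi(x',u';s)-\varphi(x,u;s)\right).
\end{align*}
The function being minimized is strictly convex in $(x',u')$ and jointly continuous in all four variables.
Hence, $\Pi$ is a well-defined continuous mapping of the unit square, and it depends only on $p$.
For $p=2$, it replaces both arguments by their average.
The following lemma uses the principle that every decision is dominated by a Bayes decision \cite{wald1950}.

\begin{lem}\label{lem:reconcile}
If $(x',u')=\Pi(x,u)$, then $\abs{x'-u'}\le\theta_p$, and $\varphi(x',u';s)\le\varphi(x,u;s)$ for all $s\in[0,1]$.
\end{lem}
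\begin{proof}
The second assertion holds because $(x,u)$ is a competitor with value zero.
By the minimax theorem, there is a probability measure $\nu$ on $[0,1]$ such that $(x',u')$ minimizes $\int\varphi(\cdot,\cdot;s)\,d\nu(s)$ over $[0,1]^2$.
This means that $x'=c_p(\nu)$ and $u'=m(\nu)$.

The probability measures on $[0,1]$ with $p$-center $x'$ form a weak* compact convex set, defined by one linear equation.
Its extreme points are supported on at most two points \cite{dubins1962}, and the mean attains its maximum and its minimum at extreme points.
Both centers commute with affine maps of the line.
Hence, for a measure supported on $\{s_0,s_1\}\subset[0,1]$, they differ by at most $\abs{s_1-s_0}\theta_p\le\theta_p$.
It follows that $\abs{x'-m(\nu)}\le\theta_p$.
\end{proof}

In Algorithm~\ref{alg:lp}, the mapping $\Pi$ and the projection $P_{[0,1]}$ of $\real$ onto $[0,1]$ act pointwise on functions.
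We allow an error $\zeta\ge0$ in the evaluation of $T$.
\begin{algorithm}
\caption{Two-Center Subgradient Method for Problem~\ref{prob:box}}\label{alg:lp}
\begin{algorithmic}[1]
\Require $\delta>0$, $\sigma>0$, $N\in\nat$.
\State $x_1:=u_1:=1/2$.
\For{$k=1,\ldots,N$}
  \State Obtain $y_k\in D$ with $\norm{y_k-T(x_k)}\le\zeta$.
  \If{$\norm{x_k-y_k}>\delta$}
    \State $(x_{k+1},u_{k+1}):=\Pi\left((x_k+y_k)/2,\,u_k\right)$.\label{step:km}
  \Else
    \State Accept $x_k$, and take $g_k\in\partial^\star f(x_k)$ with $\norm{g_k}=1$.
    \State $(x_{k+1},u_{k+1}):=\Pi\left(x_k,\,P_{[0,1]}(u_k-\sigma g_k)\right)$.\label{step:sub}
  \EndIf
\EndFor
\State \Return an accepted point with the least value of $f$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:lp}
Consider Problem~\ref{prob:box}.
Put $r:=\max\{p,2\}$ and $\kappa:=\min\{1,p(p-1)/2\}$.
Let $\eta,\delta>0$, and suppose that
\begin{align*}
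\sigma=\left(\frac{\eta}{2}\right)^{r-1},\quad
0\le\zeta\le\frac{\kappa}{p}\left(\frac{\delta}{2}\right)^r,\quad
N\ge\frac{2}{\kappa}\left(\frac{2}{\delta}\right)^r+\left(\frac{2}{\eta}\right)^r.
\end{align*}
Then Algorithm~\ref{alg:lp} returns a $(\theta_p+\eta,\delta+\zeta)$-solution.
\end{thm}
\begin{proof}
Every accepted point has residual at most $\delta+\zeta$.
By Proposition~\ref{prop:konnov}, it suffices to find an accepted $x_k$ with $\ip{g_k,x_k-x^\star}<\theta_p+\eta$.
Suppose that there is none.
Lemma~\ref{lem:reconcile} gives $\norm{x_k-u_k}\le\theta_p$, so
\begin{align}\label{eq:margin}
\ip{g_k,u_k-x^\star}\ge\eta\quad\text{whenever $x_k$ is accepted}.
\end{align}
Put $\Phi_k:=\int\varphi(x_k,u_k;x^\star)\,d\mu\ge0$, so that $\Phi_1\le2^{-p}+1/4<1$.
By Lemma~\ref{lem:reconcile}, applying $\Pi$ never increases this integral.

Consider step~\ref{step:km}.
For $x,y,z\in D$, we have
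\begin{align*}
\left\lVert\frac{x+y}{2}-z\right\rVert^p
\le\frac{\norm{x-z}^p+\norm{y-z}^p}{2}-\kappa\left\lVert\frac{x-y}{2}\right\rVert^r.
\end{align*}
For $p\ge2$, this is Clarkson's inequality.
For $p<2$, it follows from the convexity of $\abs{s}^p-\kappa s^2$ on $[-1,1]$, since the $L^2$ norm dominates the $L^p$ norm.
Because $\diam(D)=1$, we also have $\norm{y_k-x^\star}^p\le\norm{T(x_k)-x^\star}^p+p\zeta\le\norm{x_k-x^\star}^p+p\zeta$.
Therefore,
\begin{align}\label{eq:dec1}
\Phi_{k+1}\le\Phi_k+\frac{p\zeta}{2}-\kappa\left(\frac{\delta}{2}\right)^r\le\Phi_k-\frac{\kappa}{2}\left(\frac{\delta}{2}\right)^r.
\end{align}

Consider step~\ref{step:sub}, and put $u':=P_{[0,1]}(u_k-\sigma g_k)$.
The pointwise inequality $(u_k-\sigma g_k-u')(x^\star-u')\le0$ gives
\begin{align*}
(u'-x^\star)^2\le(u_k-x^\star)^2-2\sigma g_k(u_k-x^\star)+2\sigma\abs{g_k}\abs{u_k-u'}.
\end{align*}
Let $r':=r/(r-1)\in(1,2]$.
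Then $\abs{u_k-u'}\le\min\{1,\sigma\abs{g_k}\}\le(\sigma\abs{g_k})^{r'-1}$.
Moreover, $\int\abs{g_k}^{r'}d\mu\le1$, because $r'\le p/(p-1)$.
Integrating, and using \eqref{eq:margin} and $\sigma^{r'-1}=\eta/2$, we get
\begin{align}\label{eq:dec2}
\Phi_{k+1}\le\Phi_k-2\sigma\eta+2\sigma^{r'}=\Phi_k-2\left(\frac{\eta}{2}\right)^r.
\end{align}
By \eqref{eq:dec1} and \eqref{eq:dec2}, step~\ref{step:km} occurs fewer than $(2/\kappa)(2/\delta)^r$ times, and step~\ref{step:sub} occurs fewer than $(2/\eta)^r$ times.
This contradicts the choice of $N$.
\end{proof}

\subsection{Lower bounds below the threshold}
The term $\theta_p$ in Theorem~\ref{thm:lp} cannot be reduced.
The next lemma supplies the sequences that show this.
\begin{lem}\label{lem:iid}
Let $z_1,z_2,\ldots$ be independent random variables on $[0,1]$ with a common finitely supported law $\nu$.
In $L^p[0,1]$, they converge weakly to the constant $m(\nu)$ and $\Delta$-converge to the constant $c_p(\nu)$.
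\end{lem}
\begin{proof}
For each $s$ in the support, the functions $\mathbf{1}_{\{z_k=s\}}-\nu(\{s\})$ are orthogonal and uniformly bounded.
Hence, they converge weak* to zero in $L^\infty$.
This gives the weak limit, and it also gives
\begin{align*}
\lim_{k\to\infty}\norm{z_k-x}^p=\int_0^1\int\abs{s-x(t)}^p\,d\nu(s)\,dt\quad(x\in L^p[0,1]).
\end{align*}
The constant $c_p(\nu)$ minimizes the right-hand side.
\end{proof}

\begin{thm}\label{thm:lplower}
Consider Problem~\ref{prob:box} with $p\neq2$.
Let $v,\delta>0$ satisfy $\gamma:=\theta_p-v-\delta>0$.
\begin{enumerate}[\rm(i)]
\item If $E=L^p[0,1]$, then $\theta(D)=\theta(\tilde D)=\theta_p$.
In particular, no method attains $(v,\delta)$.
\item If $\mu$ is uniform on $n$ points, then every deterministic method that attains $(v,\delta)$ makes more than $\gamma n/2-2$ evaluations on some instance.
\item Let $\mu$ be uniform on $n$ points and $0<\zeta<\gamma/2$.
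Suppose that an evaluation at $x$ may return any point of $D$ within $\zeta$ of $T(x)$.
For every randomized method with at most $N$ evaluations, there are an instance and a choice of errors for which the probability of returning a $(v,\delta)$-solution is at most
\begin{align*}
(N+2)\exp\left(-n\zeta^{2p}/2\right).
\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}
Let $c\in(0,1)$ attain the maximum in \eqref{eq:thetap}.
Put $\alpha:=\alpha(c)$, and let $\nu$ be the law on $\{0,1\}$ with mean $\alpha$ and $p$-center $c$.

(i) Lemma~\ref{lem:iid} gives $\theta(D)\ge\theta_p$.
Theorem~\ref{thm:uniform}(i) and Theorem~\ref{thm:stop}(ii) give $\theta(\tilde D)\ge\theta(D)$.
Theorem~\ref{thm:lp} and Theorem~\ref{thm:uniform}(ii) give $\theta_p\ge\theta(\tilde D)$.

For the other two parts, let $a\in D$ be the constant $c$, and put
\begin{align*}
\tau(x):=\sgn(c-\alpha)\int(x-\alpha)\,d\mu,\qquad f(x):=L\left(\tau(x)-\gamma/2\right)_+^\beta.
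\end{align*}
The function $\tau$ is affine and $1$-Lipschitz, and $\tau(a)=\theta_p$.
Hence,
\begin{align}\label{eq:bad}
f(x)>f(z)+Lv^\beta\quad\text{if }\norm{x-a}<\delta+\gamma/2\text{ and }\tau(z)\le\gamma/2.
\end{align}

(ii) Suppose that, for this $f$ and $T\equiv a$, the method evaluates at $x_1,\ldots,x_N$ and outputs $x_{N+1}$, where $N+2\le\gamma n/2$.
We use vertex rounding, as in \cite{beck1981}.
Consider the polytope of all $\xi\in[0,1]^n$ with
\begin{align*}
\int(\xi-\alpha)\,d\mu=0,\qquad\int(\xi-\alpha)(x_j-a)\,d\mu=0\quad(j=1,\ldots,N+1).
\end{align*}
It contains the constant $\alpha$, so it has a vertex $\xi$.
At most $N+2$ coordinates of this vertex lie in $(0,1)$.
Define $z$ coordinatewise by
\begin{align*}
\psi(z-c)=\left(c^{p-1}+(1-c)^{p-1}\right)(\xi-\alpha).
\end{align*}
By \eqref{eq:alpha}, we have $z\in D$, and $z$ agrees with $\xi$ wherever $\xi\in\{0,1\}$.
Thus, $\tau(z)\le(N+2)/n\le\gamma/2$, and in particular $z\neq a$.
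The convexity of $\abs{\cdot}^p$ gives
\begin{align*}
\norm{z-x_j}^p\ge\norm{z-a}^p-p\int\psi(z-c)(x_j-a)\,d\mu=\norm{z-a}^p.
\end{align*}
Hence, $R_{a,z}(x_j)=a$ for all $j\le N+1$.
On $(f,R_{a,z})$, the method therefore outputs $x_{N+1}$, whose residual is $\norm{x_{N+1}-a}$.
Since $z$ is a fixed point, \eqref{eq:bad} shows that this output is not a $(v,\delta)$-solution.

(iii) Let $z$ have independent coordinates with law $\nu$, and take $T:=R_{a,z}$.
Let an evaluation at $x$ return $a$ if $\norm{T(x)-a}\le\zeta$, and $T(x)$ otherwise.

Fix $x\in E$ and put $\bar x:=P_{[0,1]}(x)$.
If $\norm{T(x)-a}>\zeta$, then $\norm{z-a}>\norm{z-x}+\zeta\ge\norm{z-\bar x}+\zeta$, and so
\begin{align*}
\norm{z-a}^p-\norm{z-\bar x}^p>\zeta^p.
\end{align*}
The left-hand side is the average of $n$ independent random variables with values in $[-1,1]$.
Their expectations are nonpositive because $c=c_p(\nu)$.
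By Hoeffding's inequality, this event has probability at most $\pi:=\exp(-n\zeta^{2p}/2)$.
The same inequality shows that $\tau(z)>\gamma/2$ has probability at most $\exp(-n\gamma^2/2)\le\pi$.

Fix a draw of the method, and consider the run in which every answer for $T$ is $a$.
Its evaluation points and its output $\hat x$ do not depend on $z$.
With probability at least $1-(N+2)\pi$, the actual run coincides with this one, $\norm{T(\hat x)-a}\le\zeta$, and $\tau(z)\le\gamma/2$.
In that event, a residual of at most $\delta$ implies $\norm{\hat x-a}\le\delta+\zeta$, so the method fails by \eqref{eq:bad}.
Averaging over the draw, and then fixing a suitable $z$, proves the claim.
\end{proof}

The exponential order in (iii) is correct when $\zeta<\delta/2$.
Indeed, put $h:=\min\{v,\delta/2-\zeta\}$, and evaluate on a grid of $e^{O(n)}$ points that approximates every point of $D$ within $h$.
The grid point nearest to $x^\star$ has observed residual at most $2h+\zeta\le\delta-\zeta$.
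Hence, the best grid point with observed residual at most $\delta-\zeta$ is a $(v,\delta)$-solution.
For small fixed $\delta$ and $\zeta>0$, the complexity is thus bounded in $n$ above the threshold and is $e^{\Theta(n)}$ below it.

\subsection{The minimum-norm fixed point}
Finally, we consider the objective $f=\norm{\cdot}$, for which a ratio is the natural measure of accuracy.
Define
\begin{align*}
\Lambda_p:=\sup_\nu\frac{\abs{c_p(\nu)}}{\left(\int\abs{s}^p\,d\nu(s)\right)^{1/p}},
\end{align*}
where $\nu$ ranges over the probability measures on $\real$ with a finite nonzero $p$-th moment.
The triangle inequality gives $\Lambda_p\le2$.

\begin{thm}\label{thm:norm}
Let $E=L^p[0,1]$ with $p\in(1,\infty)\setminus\{2\}$, and let $D=\Ball$.
Then $\Lambda_p>1$, and the following hold.
\begin{enumerate}[\rm(i)]
\item Let $T:E\to\Ball$ be nonexpansive and $t\in(0,1)$.
Browder's approximant $y$, the fixed point of the contraction $(1-t)T$, satisfies
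\begin{align*}
\norm{y-T(y)}\le t\quad\text{and}\quad\norm{y}\le\Lambda_p\dist(0,\Fix(T)).
\end{align*}
\item For each $\lambda\in[1,\Lambda_p)$, there is $\delta>0$ such that no method stops, for every nonexpansive $T:E\to\Ball$, with a point $x$ satisfying
\begin{align*}
\norm{x-T(x)}\le\delta\quad\text{and}\quad\norm{x}\le\lambda\dist(0,\Fix(T))+\delta.
\end{align*}
\end{enumerate}
\end{thm}
\begin{proof}
Since $\theta_p>0$, there is a two-valued random variable $W$ with $p$-center zero and mean $m\neq0$.
The variable $1+\varepsilon W$ has $p$-center $1$ and $L^p$ norm $1+\varepsilon m+o(\varepsilon)$.
A small $\varepsilon$ of the appropriate sign shows that $\Lambda_p>1$.

(i) We have $T(y)-y=tT(y)=ty/(1-t)$, which gives the residual bound.
Let $z\in\Fix(T)$, and assume that $y\neq0$.
From $\norm{T(y)-z}\le\norm{y-z}$ and the convexity of $\abs{\cdot}^p$, we get $\int y\,\psi(z-y)\ge0$.
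Let $\nu$ be the law of $z/y$ under the probability density $\abs{y}^p/\norm{y}^p$.
The last inequality says that $\int\psi(s-1)\,d\nu(s)\ge0$, i.e., $c_p(\nu)\ge1$.
Since $\int\abs{s}^p\,d\nu(s)\le\norm{z}^p/\norm{y}^p$, it follows that $1\le\Lambda_p\norm{z}/\norm{y}$.

(ii) The $p$-center of a random variable depends continuously on that variable in the $L^p$ norm.
After scaling, we can therefore choose a finitely supported $\nu$ with $c_p(\nu)=1$ and $b:=(\int\abs{s}^p\,d\nu(s))^{1/p}<1/\lambda$.
Let $0<\delta<(1-\lambda b)/2$.
Take $\{z_k\}$ from Lemma~\ref{lem:iid}, and let $a$ be the constant $1$.
By Lemma~\ref{lem:hide}, for large $k$ the output $\hat x$ on $R_{a,z_k}$ has residual $\norm{\hat x-a}$.
If this is at most $\delta$, then $\norm{\hat x}\ge1-\delta>\lambda\norm{z_k}+\delta$, although $z_k$ is a fixed point.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined how accurately a H\"older continuous quasiconvex functional can be minimized, with finitely many evaluations, over the fixed point set of a nonexpansive mapping with values in a closed bounded convex subset of a uniformly convex space.
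The threshold is the Opial defect of that subset.
For deterministic methods with a bounded number of evaluations, it is the defect of its ultrapower.
Thus, Opial's condition, which enters the Hilbert space analysis of \cite{hishinuma2020} as a tool, is exactly what allows a nonexpansive mapping to replace the projection at every accuracy.
For the box in $L^p$, the threshold is explicit and is approached by a subgradient method at a dimension-free rate.

The negative results exclude rates and certified stopping rules.
They do not exclude asymptotic convergence without either.
The bound in Theorem~\ref{thm:uniform}(i) comes from a compactness argument and is not explicit.
We have also not determined the growth in $n$ below the threshold when evaluations are exact; Theorem~\ref{thm:lplower}(ii) shows only that it is at least linear for deterministic methods.

\appendix
\section{Proofs of Propositions~\ref{prop:delta} and \ref{prop:opial}}\label{app:geometry}
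\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Taking $x=z_1$ in the definition of $\Delta$-convergence gives $\limsup_{k\to\infty}\norm{z_k-a}\le\diam(D)$.

(i) Otherwise, there is $\lambda\in(0,\omega(\rho))$ such that $\norm{z_k-x}\le\norm{z_k-a}+\lambda\le\diam(D)+1$ for infinitely many $k$.
For these $k$, inequality~\eqref{eq:uc} gives
\begin{align*}
\left\lVert z_k-\frac{x+a}{2}\right\rVert\le\norm{z_k-a}+\lambda-\omega(\rho).
\end{align*}
This contradicts $\Delta$-convergence to $a$.

(ii) After passing to a subsequence, we may assume that $\norm{z_k-a}\to r\le\diam(D)$ and that $\norm{z_k-a}\le r+\omega(\rho)/2$ for all $k$.
The centers $x_l:=\cen\{z_1,\ldots,z_l\}$ then satisfy $\norm{z_k-x_l}\le r+\omega(\rho)/2$ for $k\le l$.
Suppose that $\norm{x_l-a}\ge\rho$ for all $l$.
By \eqref{eq:uc}, the midpoints $y_l:=(x_l+a)/2$ satisfy $\norm{z_k-y_l}\le r-\omega(\rho)/2$ for $k\le l$.
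A weak cluster point $y$ of $\{y_l\}$ therefore satisfies $\norm{z_k-y}\le r-\omega(\rho)/2$ for all $k$.
This again contradicts $\Delta$-convergence to $a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opial}]
If $\{z_k\}$ has $\Delta$-limit $a$ and weak limit $w$, then $\liminf_k\norm{z_k-a}\le\liminf_k\norm{z_k-w}$.
Under Opial's condition, this forces $a=w$.

Suppose that Opial's condition fails.
Then some $\{z_k\}$ converges weakly to a point $w$, and $\liminf_k\norm{z_k-y}\le\liminf_k\norm{z_k-w}$ for some $y\neq w$.
After scaling, we may assume that $\norm{z_k}\le1/2$.
Pass to a subsequence along which $\norm{z_k-y}$ tends to its limit inferior, and then to a further subsequence with a $\Delta$-limit $a$.
Along it, $\limsup_k(\norm{z_k-y}-\norm{z_k-w})\le0$, so $a\neq w$ by Proposition~\ref{prop:delta}(i).
Comparing $a$ with the origin gives $\limsup_k\norm{z_k-a}\le1/2$, and hence $a\in\Ball$.
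Therefore, $\theta(\Ball)\ge\norm{a-w}>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:uniform}(ii)}\label{app:uniform}
Lemma~\ref{lem:hide} does not suffice here.
A method may evaluate so close to $a$ that the ultrapower does not distinguish the point from $a$, and such an evaluation may reveal the segment.
We prevent this by moving $a$ along a short segment in response to the evaluations.

\begin{proof}
Suppose that $v+\delta<\theta(\tilde D)$ and that a deterministic method makes fewer than $N$ evaluations on every instance.
We regard its output as a further query, repeated if necessary.
It then makes exactly $N$ queries, the last of which is the output.

\emph{Step 1: Choice of the data.}
Choose $\{\tilde z_k\}\subset\tilde D$ with $\Delta$-limit $\tilde a\in\tilde D$ and weak limit $\tilde w$ such that $\norm{\tilde a-\tilde w}>v+\delta$.
Fix representatives $z_k^i,a^i,w^i\in D$.
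Since $\theta(\tilde D)>0$, there are distinct $b,b'\in D$; put $e:=(b'-b)/\norm{b'-b}$.
The map $x\mapsto(1-\sigma)x+\sigma b$, with $\sigma\in(0,1)$, preserves both kinds of convergence.
After applying it with a small $\sigma$, we may assume that some $\ell_0>0$ satisfies
\begin{align*}
a^i+te\in D,\quad z_k^i+te\in D\quad(0\le t\le\ell_0),\qquad
\norm{\tilde a-\tilde w}>v+\delta+2\ell_0.
\end{align*}
Let $\omega$ be the function in \eqref{eq:uc} for $\tilde E$ and $\tilde D$, and define
\begin{align*}
\ell_j:=\min\left\{\ell_{j-1}/4,\ \omega(\ell_{j-1}/4)/2\right\}\quad(j=1,\ldots,N).
\end{align*}
Choose $c^i\in E^*$ with $\norm{c^i}=1$ and $\ip{c^i,a^i-w^i}=\norm{a^i-w^i}$, and put
\begin{align*}
f^i(x):=L\left(\ip{c^i,x-w^i}-\ell_0\right)_+^\beta.
\end{align*}

\emph{Step 2: The answers.}
Fix $i$, and run the method with the objective $f^i$.
We construct nested closed intervals $I_0:=[0,\ell_0]\supset I_1\supset\cdots\supset I_N$, where $I_j$ has length $\ell_j$.
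We answer the $j$-th query $x_j$ with $a^i+t_je$, where $t_j\in[0,\ell_0]$, and we maintain
\begin{align}\label{eq:lip}
\abs{t_j-t_l}\le\norm{x_j-x_l}\quad(l<j).
\end{align}

By the triangle inequality, one endpoint $s$ of $I_{j-1}$ satisfies $\norm{x_j-a^i-se}\ge\ell_{j-1}/2$.
Let $I_j$ be the subinterval of length $\ell_j$ containing that endpoint.
Then
\begin{align}\label{eq:far}
\norm{x_j-a^i-se}\ge\ell_{j-1}/4\quad(s\in I_j).
\end{align}
Next, put
\begin{align*}
A_j:=[0,\ell_0]\cap\bigcap_{l<j}\left[t_l-\norm{x_j-x_l},\ t_l+\norm{x_j-x_l}\right].
\end{align*}
The intervals on the right meet pairwise, by \eqref{eq:lip} for the earlier indices, so $A_j\neq\emptyset$.
Let $t_j$ be a point of $A_j$ nearest to $I_j$.
This choice preserves \eqref{eq:lip}.

A real $1$-Lipschitz function on a subset of $E$ extends to a $1$-Lipschitz function on $E$ \cite{mcshane1934}, and truncation keeps its values in $[0,\ell_0]$.
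Hence, at every stage the answers are those of a genuine instance, and the run is well defined.
Denote its queries by $x_j^i$, and choose $s^i\in I_N$.

\emph{Step 3: Choice of $k$ and $i$.}
We claim that there are $k$ and $i$ such that
\begin{gather}
\norm{x_j^i-s^ie-z_k^i}-\norm{z_k^i-a^i}>\ell_j\quad(j=1,\ldots,N),\label{eq:slack}\\
\left(\norm{a^i-w^i}-\delta-2\ell_0\right)_+^\beta>v^\beta+\ip{c^i,z_k^i-w^i}_+^\beta.\label{eq:gap}
\end{gather}
It suffices to show that, for all large $k$, each of these finitely many inequalities holds for all $i$ in a member of $\U$.

Fix $j$.
If $\lim_{i\to\U}\norm{x_j^i}=\infty$, this is clear for \eqref{eq:slack}.
Otherwise, $(x_j^i-s^ie)_i$ is bounded on a member of $\U$ and defines a point $\tilde x_j\in\tilde E$.
By \eqref{eq:far}, we have $\norm{\tilde x_j-\tilde a}\ge\ell_{j-1}/4$.
Proposition~\ref{prop:delta}(i) then gives
\begin{align*}
\liminf_{k\to\infty}\left(\norm{\tilde z_k-\tilde x_j}-\norm{\tilde z_k-\tilde a}\right)\ge\omega(\ell_{j-1}/4)>\ell_j,
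\end{align*}
as required.
For \eqref{eq:gap}, the left-hand side tends along $\U$ to a number greater than $v^\beta$.
Moreover, $\lim_{k\to\infty}\lim_{i\to\U}\ip{c^i,z_k^i-w^i}=0$ by weak convergence.
This proves the claim.

\emph{Step 4: The mapping.}
Fix such $k$ and $i$, and drop them from the notation.
Put $a':=a+se$ and $z':=z+se$.
These points lie in $D$, and they are distinct by \eqref{eq:gap}.
Let $C$ be the closed ball with center $z'$ and radius $\norm{z-a}$.
Inequality~\eqref{eq:slack} says that $\dist(x_j,C)>\ell_j$.
We show by induction on $j$ that
\begin{align}\label{eq:ext}
\abs{t_j-s}\le\dist(x_j,C).
\end{align}
If $A_j$ meets $I_j$, then $t_j,s\in I_j$, and so $\abs{t_j-s}\le\ell_j$.
Otherwise, suppose that $I_j$ lies to the right of $A_j$; the other case is symmetric.
Then $t_j$ is the right endpoint of $A_j$, and $t_j<s\le\ell_0$.
Hence, $t_j=t_l+\norm{x_j-x_l}$ for some $l<j$, and the induction hypothesis gives
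\begin{align*}
\abs{t_j-s}=\abs{t_l-s}-\norm{x_j-x_l}\le\dist(x_l,C)-\norm{x_j-x_l}\le\dist(x_j,C).
\end{align*}

By \eqref{eq:lip}, \eqref{eq:ext}, and the extension theorem, there is a $1$-Lipschitz function $h:E\to[0,\ell_0]$ with $h(x_j)=t_j$ for all $j$ and $h=s$ on $C$.
Define
\begin{align*}
T(x):=\begin{cases}
R_{a',z'}(x)&(x\in C),\\
a+h(x)e&(x\notin C).
\end{cases}
\end{align*}
Each formula defines a nonexpansive mapping from $E$ to $D$, and both equal $a'$ on the boundary of $C$.
A segment joining a point of $C$ to a point outside $C$ meets this boundary.
Splitting the segment there shows that $T$ is nonexpansive.

The mapping $T$ reproduces all the answers, so the method outputs $x_N$ on $(f,T)$.
Since $T(z')=z'$, we have $f_\star\le f(z')\le L\ip{c,z-w}_+^\beta$.
If $\norm{x_N-T(x_N)}\le\delta$, then $\norm{x_N-a}\le\delta+\ell_0$, and \eqref{eq:gap} gives
\begin{align*}
f(x_N)\ge L\left(\norm{a-w}-\delta-2\ell_0\right)_+^\beta>f_\star+Lv^\beta.
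\end{align*}
Therefore, the output is not a $(v,\delta)$-solution.
\end{proof}

\begin{thebibliography}{99}
\bibitem{beck1981}
J.~Beck, T.~Fiala, ``Integer-making'' theorems, Discrete Appl. Math. 3 (1981) 1--8.
\bibitem{browder1965}
F.~E. Browder, Nonexpansive nonlinear operators in a Banach space, Proc. Natl. Acad. Sci. USA 54 (1965) 1041--1044.
\bibitem{browder1967}
F.~E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Ration. Mech. Anal. 24 (1967) 82--90.
\bibitem{ceng2008}
L.-C. Ceng, Q.~H. Ansari, J.-C. Yao, Mann-type steepest-descent and modified hybrid steepest-descent methods for variational inequalities in Banach spaces, Numer. Funct. Anal. Optim. 29 (2008) 987--1033.
\bibitem{cominetti2014}
R.~Cominetti, J.~A. Soto, J.~Vaisman, On the rate of convergence of Krasnosel'ski\u\i--Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014) 757--772.
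\bibitem{dubins1962}
L.~E. Dubins, On extreme points of convex sets, J. Math. Anal. Appl. 5 (1962) 237--244.
\bibitem{edelstein1972}
M.~Edelstein, The construction of an asymptotic center with a fixed-point property, Bull. Amer. Math. Soc. 78 (1972) 206--208.
\bibitem{heinrich1980}
S.~Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math. 313 (1980) 72--104.
\bibitem{hishinuma2020}
K.~Hishinuma, H.~Iiduka, Fixed point quasiconvex subgradient method, European J. Oper. Res. 282 (2020) 428--437; arXiv:1811.06708.
\bibitem{iiduka2016}
H.~Iiduka, Convergence analysis of iterative methods for nonsmooth convex optimization over fixed point sets of quasi-nonexpansive mappings, Math. Program. 159 (2016) 509--538.
\bibitem{kiwiel2001}
K.~C. Kiwiel, Convergence and efficiency of subgradient methods for quasiconvex minimization, Math. Program. 90 (2001) 1--25.
\bibitem{konnov2003}
I.~V. Konnov, On convergence properties of a subgradient method, Optim. Methods Softw. 18 (2003) 53--62.
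\bibitem{krivine1976}
J.-L. Krivine, Sous-espaces de dimension finie des espaces de Banach r\'eticul\'es, Ann. of Math. 104 (1976) 1--29.
\bibitem{lim1976}
T.-C. Lim, Remarks on some fixed point theorems, Proc. Amer. Math. Soc. 60 (1976) 179--182.
\bibitem{matsushita2005}
S.~Matsushita, W.~Takahashi, A strong convergence theorem for relatively nonexpansive mappings in a Banach space, J. Approx. Theory 134 (2005) 257--266.
\bibitem{matsushita2008}
S.~Matsushita, W.~Takahashi, Approximating fixed points of nonexpansive mappings in a Banach space by metric projections, Appl. Math. Comput. 196 (2008) 422--425.
\bibitem{maurey1976}
B.~Maurey, G.~Pisier, S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach, Studia Math. 58 (1976) 45--90.
\bibitem{mcshane1934}
E.~J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837--842.
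\bibitem{nemirovsky1983}
A.~S. Nemirovsky, D.~B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{neumann2015}
E.~Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (4) (2015).
\bibitem{opial1967}
Z.~Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591--597.
\bibitem{reich1979}
S.~Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 67 (1979) 274--276.
\bibitem{reich1980}
S.~Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, J. Math. Anal. Appl. 75 (1980) 287--292.
\bibitem{samadi2023}
S.~Samadi, F.~Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, arXiv:2307.12511.
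\bibitem{solimini2016}
S.~Solimini, C.~Tintarev, Concentration analysis in Banach spaces, Commun. Contemp. Math. 18 (2016) 1550038.
\bibitem{wald1950}
A.~Wald, Statistical Decision Functions, Wiley, 1950.
\bibitem{yamada2001}
I.~Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, pp. 473--504.
\bibitem{zhang2024}
H.~Zhang, L.~Chen, J.~Xu, J.~Zhang, Functionally constrained algorithm solves convex simple bilevel problems, arXiv:2409.06530.
\end{thebibliography}
\end{document}
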